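# Safe vehicle platoons without communication, within a logarithmic factor of the clairvoyant optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smoothly a platoon can drive if all gaps must stay in a corridor of width $M$, the vehicles do not communicate, and the future motion of the leader is unknown. The benchmark is a central planner who knows this motion in advance. The cost is a power of the acceleration, or of a higher derivative, integrated over a trip of duration $T$ and summed over the leader and its $N$ followers. The platoon starts well inside the corridor at a common speed, from which the leader departs by at most $W$. For long trips we show that the best achievable worst-case ratio to the planner's cost has the exact order $\min\{N,\log(WT/M)\}$. It is attained by a predecessor-following controller that is also string stable for arbitrary bounded masses. The controller uses exact local measurements, the index of the vehicle, and an ideal relay of sufficient amplitude. No causal centralized controller has a ratio of smaller order, and every linear controller has a ratio of order at least $\min\{N,WT/M\}$.

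**Index terms.** Vehicle platoons, guaranteed safety, string stability, decentralized control, traffic smoothing, competitive analysis.

## I. Introduction

Platoons are formed to save road space and fuel. The first aim confines the gaps between vehicles to a narrow corridor. The second asks that speed fluctuations of the leader be absorbed, rather than repeated by every follower. The two aims compete, because a vehicle can absorb a fluctuation only by letting its gap vary.

The usual requirement on the propagation of fluctuations is string stability [2]. With relative measurements alone it fails for large classes of controllers [3], [4]. Berger and Besselink [1] proposed a decentralized funnel controller that combines a prescribed corridor with a velocity bound along the platoon. Their result assumes that, from some index $N_0$ on, the masses satisfy $|m_i-m_{i-1}|\le\alpha m_i$ and $m_i\le\beta m_{i-1}$ with $(1+\alpha)\beta<1$. These inequalities give $m_{i-1}\le(1+\alpha)\beta m_{i-1}<m_{i-1}$, so only platoons shorter than $N_0$ are covered. The recent design [5] includes input constraints, but gives up the upper bound on the gaps. A nonlinear time-headway controller with safety and $L^p$ string stability is given in [6].

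String stability does not measure how much is absorbed. A platoon in which every vehicle copies the leader is string stable and keeps the corridor, but it repeats every braking maneuver $N$ times. Absorption is the subject of the literature on traffic smoothing, which includes feedback designs [7], [8], optimal control for a leader trajectory given in advance [9], and estimates of the possible emission savings [10]. To our knowledge, no bound is available that compares a safe feedback with the best motion inside the same corridor, for every leader trajectory and uniformly in $N$. Such comparisons are known as competitive analysis [11]. Results of this kind in control and decentralized optimization, such as [12], [13], penalize tracking errors instead of constraining them.

In this paper we determine the order of the best competitive ratio. Let $R=WT/M$.

- A communication-free controller has a ratio of order at most $\min\{N,\log R\}$. The same controller serves all $L^p$ costs, $1\le p<\infty$, of all derivatives from the acceleration up to a chosen order.
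- Every causal controller has a ratio of at least this order, even if it is centralized and is granted a preview of length $T/\sqrt R$.
- Every linear controller has a ratio of order at least $\min\{N,R\}$. A similar bound holds whenever the gap variations obey a linear gain estimate, as they do under a constant time headway.

In this measure, communication is therefore worth at most a constant factor, whereas nonlinearity reduces $R$ to $\log R$. The results concern a platoon that starts at a common speed, and the cost of the leader is counted on both sides of the comparison. The controller needs exact measurements, the vehicle index and an ideal relay. Its constants are large and have not been optimized.

The design borrows several ideas. Shrinking a signal band by band in order to smooth it in many norms at once is due to Donoho [14]. Our causal filter bank is a variant of Rychkov's one-sided reproducing formula [15]. The largest window on which a signal is nearly polynomial is a standard tool of adaptive estimation [16]. Index-dependent gains appear in [17], and the inner loop is a sliding mode controller [18]. The new difficulty is that each vehicle acts on a signal already distorted by all its predecessors, so that a constant factor lost per vehicle would be fatal.

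### A. Nomenclature

We write $a_+=\max\{a,0\}$, $\log=\log_2$ and $\partial=\mathrm d/\mathrm dt$. The function $\operatorname{sat}_\mu$ is the projection of $\mathbb R$ onto $[-\mu,\mu]$, and $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. The set $\mathcal W^q$ consists of all $y\in C^{q-1}(\mathbb R,\mathbb R)$ that vanish for $t\le0$ and for which $y^{(q-1)}$ is locally absolutely continuous.

A *filter with memory $h$* is the convolution $B$ with a finite signed measure on $[0,h]$. Its norm $\|B\|$ is the total variation of that measure, so $\|By\|_\infty\le\|B\|\,\|y\|_\infty$. Filters are causal and commute. If $B$ has a smooth kernel, then $\partial^qB$ is the filter with the differentiated kernel.

### B. Vehicle dynamics

As in [1], the followers $n=1,\dots,N$ obey
$$
\dot x_n=v_n,\qquad m_n\dot v_n=u_n-f_n(t,x_n,v_n)+d_n(t).\tag{1}
$$
Here $u_n$ is the control force, $f_n$ collects gravity, drag and rolling friction, and $d_n$ is a disturbance. The leader has position $x_0$ and speed $v_0$. Let $0<d_{\min}<d_{\max}$ and $M=d_{\max}-d_{\min}$. The platoon starts at a common speed $v^0$ with gaps in the middle half of the corridor:
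$$
v_n(0)=v_0(0)=v^0,\qquad s_n^0:=x_{n-1}(0)-x_n(0)\in\big[d_{\min}+\tfrac M4,\ d_{\max}-\tfrac M4\big].\tag{2}
$$
We work with the deviations from uniform motion,
$$
y_n(t)=x_n(t)-x_n(0)-v^0t\quad(t\ge0),\qquad y_n(t)=0\quad(t\le0).
$$
The gap in front of vehicle $n$ is then $s_n^0+y_{n-1}-y_n$. Given $W,\bar a>0$, the leader is called *admissible* if
$$
y_0\in\mathcal W^2,\qquad\|\dot y_0\|_\infty\le W,\qquad\|\ddot y_0\|_\infty\le\bar a.\tag{3}
$$

### C. Control objective

We keep the four objectives of [1], for admissible leaders, and add a fifth.

- (O1), (O2): All gaps stay above $d_{\min}$ and below $d_{\max}$.
- (O3): $\|v_n\|_\infty$ is bounded by an affine function of $\|v_0\|_\infty$, independent of $n$ and $N$.
- (O4): Vehicle $n$ measures only its gap, its speed and its relative speed.
- (O5): For every leader, the cost of the platoon is close to the least cost compatible with (O1) and (O2).

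To make (O5) precise, fix $q\ge2$, a horizon $t_*>0$ and a leader $y_0\in\mathcal W^q$. A *plan* is a family $z_0=y_0,z_1,\dots,z_N\in\mathcal W^q$ with
$$
d_{\min}<s_n^0+z_{n-1}(t)-z_n(t)<d_{\max},\qquad t\in[0,t_*],\ n=1,\dots,N.\tag{4}
$$
A plan may depend on the whole of $y_0$ and is not subject to force limits. By (2), the inequalities $|z_n-z_{n-1}|<M/4$ are sufficient for (4), and $|z_n-z_{n-1}|\le M$ are necessary.

For a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, the cost of a trajectory is
$$
J(y)=\int_0^{t_*}\Phi\big(|y^{(q)}(t)|\big)\,\mathrm dt.\tag{5}
$$
For $q=2$, the choice $\Phi(a)=a$ gives the total variation of the speed, and $\Phi(a)=a^2$ gives a common proxy for fuel consumption. The case $q=3$ measures jerk.

Now fix a trip duration $T$ and let $t_*=T$ and $\Phi(a)=a^p$ with $1\le p<\infty$. A *strategy* assigns a plan $(y_n)$ to every admissible leader $y_0\in C^\infty$. It has *preview* $\vartheta\ge0$ if, for every $t$, leaders that agree up to time $t+\vartheta$ receive plans that agree up to time $t$. Any causal controller that keeps the corridor and produces trajectories in $\mathcal W^q$ defines a strategy with preview $0$, whatever its communication structure. The *competitive ratio* of a strategy is
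$$
\mathrm{CR}_{p,q}=\sup_{y_0}\ \frac{\sum_{n=0}^NJ(y_n)}{\inf_{\text{plans}}\sum_{n=0}^NJ(z_n)}\ \ge1,\tag{6}
$$
where $y_0$ ranges over the smooth admissible leaders that do not vanish identically on $[0,T]$. The term $n=0$ is needed, see Remark 4.1.

### D. Organization of the paper

Section II introduces the controller. Section III states the two main theorems and proves the performance guarantee. Section IV proves the lower bounds by means of two extreme scenarios, and Section V concludes.

## II. Decentralized control design

The controller splits the motion of the predecessor into octaves and lends an equal share of the corridor to each of them.

Fix an integer $r\ge2$, the highest derivative of interest. Fix $g\in C^\infty(\mathbb R)$ with support in $[0,\frac12]$, $\int g=1$ and $\int t^\nu g(t)\,\mathrm dt=0$ for $\nu=1,\dots,r$. A bump function multiplied by a suitable polynomial has these properties.

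For a time constant $\tau>0$ put $h_k=2^k\tau$, and let $G_k$ be the filter with kernel $g_k(t)=g(t/h_k)/h_k$. It reproduces polynomials of degree at most $r$. For $K\ge2$, the *filter bank* with time constant $\tau$ is
$$
\begin{aligned}
A_0&=I,& D_0&=I-G_0^2,\\
A_k&=h_k\partial(G_{k-1}+G_k),& D_k&=(h_k\partial)^{-1}(G_{k-1}-G_k),\qquad0<k<K,\\
A_K&=G_{K-1},& D_K&=G_{K-1}.
\end{aligned}\tag{7}
$$
For $0<k<K$, the kernel of $D_k$ is $h_k^{-1}\int_0^t(g_{k-1}-g_k)$, which has compact support. The filters $A_k$, $D_k$ and $G_k^2$ have memory $h_k$. For $k<K$, the filter $D_k$ annihilates polynomials of degree less than $r$. For $0<k<K$, the filter $A_k$ annihilates constants, and $A_kD_k=G_{k-1}^2-G_k^2$. Hence
$$
\sum_{l=0}^kA_lD_l=I-G_k^2\quad(k<K),\qquad\sum_{l=0}^KA_lD_l=I.\tag{8}
$$

The followers are divided into consecutive groups of sizes $\Lambda,\Lambda^2,\Lambda^3,\dots$, where $\Lambda\ge4$ is an integer. The last group may be incomplete. A vehicle $n$ in group $j$ satisfies $\Lambda^{j-1}\le n\le2\Lambda^j$. It uses a gain $\theta_j\in(0,1)$, the bank with time constant $\tau_j$, and the control law
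$$
\boxed{\begin{aligned}
\xi_n&=\sum_{k=0}^KA_k\operatorname{sat}_\mu\big(\theta_jD_ky_{n-1}\big),\\
e_n&=x_n-x_{n-1}+s_n^0+\xi_n,\\
u_n&\in-U\operatorname{Sgn}(\dot e_n).
\end{aligned}}\tag{9}
$$
The signal $y_{n-1}(t)=\int_0^t(v_{n-1}-v^0)$ is available on board, so (O4) holds. The parameters $\Lambda,K,\mu,\theta_j,\tau_j$ are given in Step 2 of the proof below.

The first line of (9) is a spacing policy with desired gap $s_n^0+\xi_n$, and the relay enforces it. Extending $e_n$ by zero to negative times, we have
$$
y_n=y_{n-1}-\xi_n+e_n.\tag{10}
$$
If no saturation is active and $e_n=0$, then (8) gives $y_n=(1-\theta_j)y_{n-1}$. Thus motions of small amplitude are damped by the same factor, however slow they are. A motion that is too large to be absorbed saturates the slow bands, and we will show that the faster bands keep working.

## III. Main results

**Assumption 3.1.** The functions $f_n$ are continuous and the $d_n$ are measurable. There are $\bar m,\bar d,\bar\rho$ such that $0<m_n\le\bar m$ and $|f_n(t,x,v)-d_n(t)|\le\bar d+\bar\rho v^2$ for all $n,t,x,v$.

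**Assumption 3.2.** The trip is long in the sense that $R:=WT/M\ge2$ and $\bar aT\ge W$.

Assumption 3.1 corresponds to the first assumption of [1]. No relation between the masses is required. A *solution* of (1), (9) is a locally absolutely continuous trajectory that satisfies these relations almost everywhere for some measurable inputs $u_n$.

**Theorem 3.3.** *For every $r\ge2$ there is a constant $C$, depending only on $r$, with the following property. Let (2) and Assumptions 3.1 and 3.2 hold. Then there are parameters $\Lambda,K,\mu,\theta_j,\tau_j$ and a positive integer $L\le C\log R$, all depending only on $r,M,W,T$, such that for*
$$
U\ge\bar d+C\big(\bar m\bar a+\bar\rho(|v^0|+W)^2\big),
$$
*every $N$ and every admissible leader, the closed loop (1), (9) has a unique solution on $[0,\infty)$. It has the following properties.*

*(i) $d_{\min}<x_{n-1}(t)-x_n(t)<d_{\max}$ for all $n$ and all $t\ge0$, and $\|u_n\|_\infty\le U$.*

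*(ii) $\|v_n-v^0\|_\infty\le C\big(\|v_0-v^0\|_\infty+M/T\big)$ for all $n$.*

*(iii) Let $2\le q\le r$ and $y_0\in\mathcal W^q$. For every cost (5) and every plan $(z_n)$,*
$$
\sum_{n=0}^NJ\Big(\frac{y_n}C\Big)\le\sum_{n=0}^NJ\big(z_{\lfloor n/L\rfloor}\big)+(t_*-T)_+\sum_{n=1}^N\Phi\Big(\frac M{T^qn^{q-1}}\Big).\tag{11}
$$
*In particular, $\mathrm{CR}_{p,q}\le C^{p+1}\min\{N,\log R\}$ for all $1\le p<\infty$.*

*(iv) If $v_0$ is eventually constant, then each $v_n$ equals this constant after a finite time.*

Up to the scaling by $C$, inequality (11) says that during the trip the platoon costs no more than any plan in which each vehicle is replaced by $L$ copies. The next theorem shows that the order of the resulting ratio is optimal.

**Theorem 3.4.** *Let (2) and Assumption 3.2 hold, and let $q\ge2$ and $1\le p<\infty$. There is $c>0$, depending only on $p$ and $q$, such that the following holds.*

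*(i) Every strategy with preview at most $T/\sqrt R$ has $\mathrm{CR}_{p,q}\ge c\min\{N,\log R\}$.*

*(ii) Every strategy that is linear in $y_0$ has $\mathrm{CR}_{p,q}\ge c\min\{N,R\}$.*

*(iii) Let $\Gamma>0$. Suppose that a strategy satisfies $|y_n-y_{n-1}|\le\Gamma\|\dot y_0\|_\infty$ on $[0,T]$ for all $n$, whenever $\|\dot y_0\|_\infty$ is sufficiently small. Then $\mathrm{CR}_{p,q}\ge c\min\{N,T/\Gamma\}$.*

The hypothesis of (iii) holds for the constant time headway policy $y_{n-1}-y_n=\Gamma\dot y_n$. Theorem 3.4 is proved in Section IV.

*Proof of Theorem 3.3.* The letter $C$ denotes constants that depend only on $r$ and may change from line to line.

*Step 1: Estimates for the filter bank.* Consider two banks with the same $K$ and time constants $\tau'\le\tau$, and mark the first by primes. We claim that there is $C_0\ge1$, depending only on $r$, such that for $0\le k\le K$ and $1\le q\le r$
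$$
\|A_k\|,\|D_k\|\le C_0,\qquad\sum_l2^{(l-k)_+/2}\|D_kA_l\|\le C_0,\qquad\sum_l\|D_kA_l'\|\le C_0\sqrt{\tau/\tau'},\tag{12}
$$
$$
\|\partial^qG_k^2\|+\sum_l\|\partial^qG_k^2A_l'\|+\sum_{l>k}\|\partial^qA_l\|\le C_0h_k^{-q}.\tag{13}
$$

By scaling, for $0\le\nu\le r+1$ we have $\|\partial^\nu G_k^2\|\le Ch_k^{-\nu}$, and also $\|\partial^\nu A_k\|,\|\partial^\nu D_k\|\le Ch_k^{-\nu}$ if $k\ge1$. Clearly $\|A_0\|,\|D_0\|\le C$. If a filter $B$ has memory $h$ and annihilates constants, and $F$ has a smooth kernel $f$, then $BF$ has the kernel $\int(f(t-s)-f(t))\,B(\mathrm ds)$. Hence
$$
\|BF\|\le h\,\|B\|\,\|\partial F\|.\tag{14}
$$
We distinguish three kinds of terms.

- If $l\ge1$ and $h_l'>h_k$, then $k<K$. So (14) gives $\|D_kA_l'\|\le Ch_k/h_l'$. Moreover, $\|\partial^qG_k^2A_l'\|\le C(h_l')^{-q}$.
- If $0<l<K$ and $h_l'\le h_k$, then (14) with $B=A_l'$ gives $\|\partial^qG_k^2A_l'\|\le Ch_l'h_k^{-q-1}$. For $k\ge1$ it also gives $\|D_kA_l'\|\le Ch_l'/h_k$.
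- There remain $l=0$ and $l=K$ and, in (12) with $k=0$, at most $1+\log(\tau/\tau')$ further indices. These terms are at most $C$ in (12) and at most $Ch_k^{-q}$ in (13).

Summing the geometric series proves (12) and (13).

*Step 2: Parameters and safety.* Choose $C_1\ge2$ such that every polynomial of degree less than $r$ that is bounded by $1$ on $[-1,0]$ is bounded by $C_1-1$ on $[0,1]$. Choose $\Lambda\ge4$ so large that
$$
\sqrt\Lambda\ge4C_0(C_1+4)\kappa,\qquad\text{where }\kappa:=3\ln\Lambda.
$$
Put $\gamma=e^{-4C_0\kappa}/16$. These numbers depend only on $r$. Let $K\ge2$ be the least integer with $\gamma2^K\ge40C_0(K+2)R$, so that $K\le C\log R$. Define
$$
\begin{gathered}
\mu=\frac M{5C_0(K+2)},\qquad\delta=\frac\mu{4C_0},\qquad L=\Big\lceil\frac{4\Lambda M}\mu\Big\rceil,\\
\theta_j=\kappa\Lambda^{-j},\qquad\ell_j=\mu\Lambda^{j-1},\qquad\tau_j=\frac{\gamma\ell_j}{2W}.
\end{gathered}\tag{15}
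$$
Then $L\le C\log R$ and $\theta_j<1$. The bank of group $j$ satisfies
$$
h_{K-1}=\frac{\gamma2^K\ell_j}{4W}\ge\max\Big\{2T\Lambda^{j-1},\ \frac{\ell_j}W\Big\}.\tag{16}
$$

Until the end of Step 6 we study the recursion (10) for arbitrary continuous errors $e_n$ that vanish for $t\le0$ and satisfy $|e_n|\le\delta$. By (12),
$$
|y_n-y_{n-1}|\le(K+1)C_0\mu+\delta\le M/5.
$$
In view of (2), all gaps stay in the corridor.

*Step 3: The action of one vehicle.* Fix $1\le q\le r$. Let $E(h,t)$ be the error of the best uniform approximation of $y_0$ on $[t-h,t]$ by polynomials of degree less than $q$. It is nondecreasing in $h$. It is also continuous in $h$, as one sees by rescaling the interval to $[0,1]$. Define the *window*
$$
H_j(t)=\sup\{h\ge0:\ E(h,t)\le\ell_j\}.
$$
Approximation by a constant shows that $H_j(t)\in[\ell_j/W,\infty]$. We show that, for $n$ in group $j$,
$$
\begin{gathered}
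y_n=(1-\theta_j)y_{n-1}+\theta_jb_n+e_n\quad\text{with }b_n\in C^\infty(\mathbb R),\\
|b_n^{(q)}(t)|\le C\Big(\frac{\ell_j}{H_j(t)^q}+\mathbf 1_{t>T}\frac M{T^qn^{q-1}}\Big).
\end{gathered}\tag{17}
$$
The first line defines $b_n$, which vanishes for $t\le0$. Fix $j$ and $t\ge0$. Write $\theta=\theta_j$, $\ell=\ell_j$ and $\lambda=\mu/\theta$, and let $n_0$ be the index of the vehicle directly in front of group $j$. In this step $A_k,D_k,G_k,h_k$ refer to the bank of group $j$, and $n_0\le n\le\min\{N,n_0+\Lambda^j\}$. With $\sigma_k^n=\operatorname{sat}_\lambda(D_ky_n)$, the recursion in the group reads
$$
y_n=y_{n-1}-\theta\sum_kA_k\sigma_k^{n-1}+e_n.
$$

*Step 3a: A comparison motion that never saturates.* For a Borel function $\zeta$ with $|\zeta|\le C_1\ell$, define
$$
\tilde y_{n_0}=\zeta+y_{n_0}-y_0,\qquad\tilde y_n=(1-\theta)\tilde y_{n-1}+e_n.
$$
We have $y_{n_0}-y_0=\sum_{i\le n_0}(e_i-\xi_i)$. By (12), a vehicle $i$ in a group $j'<j$ satisfies $\|D_k(e_i-\xi_i)\|_\infty\le2C_0\mu\Lambda^{(j-j')/2}$. By the choice of $\Lambda$,
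$$
\|D_k\tilde y_{n_0}\|_\infty\le C_0C_1\ell+2C_0\mu\sum_{j'<j}\Lambda^{(j+j')/2}\le C_0(C_1+4)\mu\Lambda^{j-1/2}\le\frac\lambda4.
$$
The errors inside the group add at most $C_0\delta/\theta=\lambda/4$. Together with (8), this gives
$$
\|D_k\tilde y_n\|_\infty\le\frac\lambda2,\qquad\tilde y_n=\tilde y_{n-1}-\theta\sum_kA_kD_k\tilde y_{n-1}+e_n.\tag{18}
$$
Thus $\tilde y_n$ obeys the same recursion as $y_n$, with no saturation active.

*Step 3b: Bands much faster than the window do not saturate.* Put $h=\min\{H_j(t),h_{K-1}\}$. Choose a polynomial $P$ of degree less than $q$ with $|y_0-P|\le\ell$ on $[t-h,t]$. Apply Step 3a with $\zeta=\mathbf 1_{[t-h,t]}(y_0-P)$, and set $\Delta_k^n=\sigma_k^n-D_k\tilde y_n$. Since saturation is $1$-Lipschitz, (18) yields
$$
|\Delta_k^n|\le\min\Big\{\frac{3\lambda}2,\ |D_k(y_n-\tilde y_n)|\Big\},\qquad
y_n-\tilde y_n=y_0-\zeta-\theta\sum_{i=n_0}^{n-1}\sum_lA_l\Delta_l^i.
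$$
For $s\le t$ introduce the weights and the weighted norms
$$
\phi_k(s)=\sqrt{\frac{t-s+h_k}h},\qquad Y_n=\max_k\,\sup_{s\le t}\frac{|\Delta_k^n(s)|}{\phi_k(s)}<\infty.
$$

If $\phi_k(s)>1$, then $|\Delta_k^n(s)|/\phi_k(s)\le3\lambda/2$. If $\phi_k(s)\le1$, then $k<K$ and $[s-h_k,s]\subseteq[t-h,t]$. On this interval $y_0-\zeta=P$, so $D_k(y_0-\zeta)(s)=0$. Furthermore, $D_kA_l$ has memory $h_k+h_l$, and for $s'\in[s-h_k-h_l,s]$ we have
$$
\phi_l(s')^2\le\frac{t-s+h_k+2h_l}h\le3\cdot2^{(l-k)_+}\phi_k(s)^2.
$$
Using (12), the two cases together give
$$
Y_n\le\frac{3\lambda}2+2C_0\theta\sum_{i=n_0}^{n-1}Y_i.
$$
Since $\theta(n-n_0)\le\kappa$, the discrete Gronwall inequality yields $Y_n\le\frac32\lambda e^{2C_0\kappa}$. If $\phi_k(s)^2\le\gamma$, it follows that $|\sigma_k^n(s)|\le\lambda/2+3\lambda/8<\lambda$. Hence
$$
|D_ky_n(s)|<\lambda\qquad\text{whenever }s\le t\text{ and }t-s+h_k\le\gamma h.\tag{19}
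$$

*Step 3c: Proof of (17).* By (16), $\gamma h\ge\gamma\ell/W=2h_0$. Let $k_*$ be the largest index with $2h_{k_*}\le\gamma h$. Then $k_*<K-1$ and $h_{k_*}>\gamma h/4$.

Let $n>n_0$ and $k\le k_*$. By (19) and continuity, $\sigma_k^{n-1}=D_ky_{n-1}$ on a neighborhood of $[t-h_k,t]$. So (8) shows that, near $t$,
$$
b_n=G_{k_*}^2y_{n-1}-\sum_{k>k_*}A_k\sigma_k^{n-1}.
$$
All filters on the right have smooth kernels, so $b_n$ is smooth near $t$. Insert
$$
y_{n-1}=P+(y_0-P)+\sum_{i<n}(e_i-\xi_i).
$$
Since $P^{(q)}=0$, estimate (13) gives
$$
|b_n^{(q)}(t)|\le C_0h_{k_*}^{-q}(\ell+n\mu+\lambda)\le C\ell h^{-q},
$$
where we used $n\mu\le2\Lambda\ell$ and $\lambda\le\Lambda\ell$.

If $h=H_j(t)$, this is (17). If $h=h_{K-1}$ and $t>T$, then (17) follows from (16), because
$$
\ell h_{K-1}^{-q}\le MT^{-q}\Lambda^{-(j-1)(q-1)}\le CMT^{-q}n^{1-q}.
$$
Finally, let $h=h_{K-1}$ and $t\le T$. Then $[-t,t]\subseteq[t-h,t]$ by (16). Since $y_0$ vanishes on $[-t,0]$, we have $|P|\le\ell$ there, and therefore $|y_0|\le C_1\ell$ on $(-\infty,t]$. Apply Step 3a with $\zeta=\mathbf 1_{(-\infty,t]}y_0$. By (18), causality and induction on $n$, we get $y_n=\tilde y_n$ on $(-\infty,t]$. So $b_n$ vanishes there, and $b_n^{(q)}(t)=0$. This proves (17).

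The bound (17) involves the window of the *leader* only. For this reason its constant does not accumulate along the platoon.

*Step 4: Summation along the platoon.* Assume now that $y_0$ and all $e_n$ lie in $\mathcal W^q$. Let $j(i)$ be the group of vehicle $i$, with $j(0)=0$. By (17), $y_n\in\mathcal W^q$ and
$$
y_n=\Pi_{0,n}y_0+\sum_{i=1}^n\Pi_{i,n}\big(\theta_{j(i)}b_i+e_i\big),\qquad\Pi_{i,n}=\prod_{\nu=i+1}^n(1-\theta_{j(\nu)}).
$$
A complete group contributes a factor of at most $e^{-\kappa}=\Lambda^{-3}$ to this product. Hence
$$
\Pi_{i,n}\le\Lambda^{3(j(i)+1-j(n))}\le C\Big(\frac{i+1}{n+1}\Big)^3,\qquad\theta_{j(i)}\le\frac C{i+1}.
$$
Consequently, almost everywhere,
$$
|y_n^{(q)}|\le C\sum_{i=0}^n\omega_{ni}\,(\alpha_i+\alpha_i'+\alpha_i''),\qquad\omega_{ni}=\frac{(i+1)^2}{(n+1)^3},\tag{20}
$$
where $\alpha_0=|y_0^{(q)}|$, $\alpha_0'=\alpha_0''=0$ and, for $i\ge1$,
$$
\alpha_i=\frac{\ell_{j(i)}}{3H_{j(i)}^q},\qquad\alpha_i'=\mathbf 1_{t>T}\frac M{T^qi^{q-1}},\qquad\alpha_i''=i\,|e_i^{(q)}|.
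$$
The weights satisfy $\sum_{i\le n}\omega_{ni}\le1$ and $\sum_{n\ge i}\omega_{ni}\le3/2$.

If $H_j(t)<\infty$, then $E(H_j(t),t)=\ell_j$, and Taylor's theorem gives $\ell_j\le H_j(t)^q\|y_0^{(q)}\|_\infty$. So if all $e_n$ vanish, (20) implies
$$
\|y_n^{(q)}\|_\infty\le C\big(\|y_0^{(q)}\|_\infty+MT^{-q}\big).\tag{21}
$$

*Step 5: A short window forces a cost on the planner.* Let $q\ge2$, and let $z\in\mathcal W^q$ satisfy $|z-y_0|\le\ell_j/2$ on $[0,t_*]$. We show that
$$
\int_0^{t_*}\Phi\Big(\frac{\ell_j}{3H_j(t)^q}\Big)\mathrm dt\le J(z).\tag{22}
$$
Write $H=H_j$ and $a(t)=t-H(t)$. The function $a$ is nondecreasing, because an approximation on an interval is also one on each subinterval. In particular, $H$ is measurable.

Let $t\le t_*$ and $H(t)<\infty$. On $[a(t),t]$, the distance of $z$ from the polynomials of degree less than $q$ is at least $\ell_j/2$. Taylor's formula at the midpoint of this interval gives
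$$
\frac{\ell_j}2\le\int_{a(t)}^t\min\{s-a(t),t-s\}^{q-1}\,|z^{(q)}(s)|\,\mathrm ds.
$$
Therefore
$$
\frac{\ell_j}{3H(t)^q}\le\int_0^{t_*}Q(t,s)|z^{(q)}(s)|\,\mathrm ds,\qquad Q(t,s)=\frac23\,\frac{\min\{s-a(t),t-s\}_+}{H(t)^2},
$$
where we set $Q(t,s)=0$ if $H(t)=\infty$. Clearly $\int Q(t,s)\,\mathrm ds\le1$.

We claim that also $\int Q(t,s)\,\mathrm dt\le1$. Fix $s$, and for $u>0$ put $\beta(u)=s-a(s+u)$. Then $\beta$ is nonincreasing and $H(s+u)=\beta(u)+u$. Unless $Q(\cdot,s)$ vanishes identically, $u_*=\sup\{u>0:\beta(u)\ge u\}$ lies in $(0,\infty)$. We have $\beta(u)\ge u_*$ for $u<u_*$, and $\beta(u)\le u_*$ for $u>u_*$. Hence
$$
\int Q(t,s)\,\mathrm dt\le\frac23\Big(\int_0^{u_*}\frac u{u_*^2}\,\mathrm du+\int_{u_*}^\infty\frac{u_*}{u^2}\,\mathrm du\Big)=1.
$$
The function $\Phi$ is convex and nondecreasing with $\Phi(0)=0$. Jensen's inequality in $s$, followed by integration in $t$, proves (22).

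*Step 6: Comparison with a plan.* Let $(z_n)$ be a plan. For $i\ge1$, we have on $[0,t_*]$
$$
|z_{\lfloor i/L\rfloor}-y_0|\le\frac{iM}L\le\frac{i\mu}{4\Lambda}\le\frac{\ell_{j(i)}}2.
$$
By (22), $\int_0^{t_*}\Phi(\alpha_i)\le J(z_{\lfloor i/L\rfloor})$. For $i=0$ this holds with equality. Divide (20) by $3C$, apply Jensen's inequality, sum over $n$ and integrate. After renaming the constant we obtain
$$
\sum_{n=0}^NJ\Big(\frac{y_n}C\Big)\le\sum_{n=0}^NJ(z_{\lfloor n/L\rfloor})+(t_*-T)_+\sum_{n=1}^N\Phi\Big(\frac M{T^qn^{q-1}}\Big)+\sum_{n=1}^NJ(ne_n).\tag{23}
$$

*Step 7: The closed loop.* Let $y_n^*$ be the solution of (10) with all $e_n=0$. Assumption 3.2 gives $M/T\le W$ and $M/T^2\le\bar a$. By (21) with $q=1$ and $q=2$,
$$
y_n^*\in\mathcal W^2,\qquad|\dot y_n^*|\le CW,\qquad|\ddot y_n^*|\le C\bar a.
$$
Suppose inductively that $y_{n-1}=y_{n-1}^*$ in the closed loop. Then $e_n=y_n-y_n^*$, $e_n(0)=\dot e_n(0)=0$, and
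$$
m_n\ddot e_n=u_n-\big(m_n\ddot y_n^*+f_n-d_n\big).
$$
If the constant in the condition on $U$ is large enough, the bracket has modulus at most $U$ as long as $|\dot e_n|\le W$. So $e_n=0$, with $u_n$ equal to the bracket, is a solution. For any solution, $\dot e_n\ddot e_n\le0$ almost everywhere while $|\dot e_n|\le W$, and this forces $e_n=0$. Thus the solution exists on $[0,\infty)$, is unique, and equals $(y_n^*)$.

Now (i) follows from Step 2, (ii) from (21) with $q=1$, and (11) from (23). Each $z_i$ occurs at most $\min\{N+1,L\}$ times in (11), which gives the bound on $\mathrm{CR}_{p,q}$.

For (iv), suppose that $y_{n-1}$ is eventually affine. Then $D_ky_{n-1}$ eventually vanishes for $k<K$. The function $D_Ky_{n-1}$ is eventually affine, so its saturation is eventually constant. Hence $\xi_n$ is eventually constant, and (iv) follows by induction. $\blacksquare$

**Remark 3.5.** The relay enters only in Step 7. Suppose it is replaced by any inner loop that achieves $e_n\in\mathcal W^q$ and $|e_n|\le\delta$. Then the corridor is still kept, and (23) holds. The tolerance $\delta\ge M/(C\log R)$ does not depend on $n$ or $N$. The last term of (23) is then the price of inexact tracking, and we do not claim (ii) or (iv) in that case.

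**Remark 3.6.** A vehicle needs its group number, but not $N$. This number can be passed in the brief handshake that [1] suggests for joining vehicles. The constants of the proof are very large; for instance, $\gamma^{-1}=16\Lambda^{12C_0}$. Theorem 3.3 identifies the achievable order of growth and should not be read as a tuning rule.

## IV. Two extreme scenarios

We prove Theorem 3.4 with two families of leader motions. Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $c_\chi=\|\chi''\|_\infty$, so that $c_\chi\ge\|\chi'\|_\infty\ge1$. By Assumption 3.2, a leader $y_0\in\mathcal W^2$ that is constant after time $T$ and satisfies $|\ddot y_0|\le W/T$ is admissible. In this section $c$ and $c'$ denote positive constants that depend only on $p$ and $q$.

**Scenario 1: ever faster maneuvers.** The leader advances repeatedly by the same distance, each time twice as fast, and may stop doing so at any stage.

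*Proof of Theorem 3.4 (i).* Let $S$ be the largest integer with $4^{S+1}c_\chi\le R$. If $S<10$, then $R$ is bounded by an absolute constant, and $\mathrm{CR}_{p,q}\ge1$ suffices. So let $S\ge10$, in which case $S\ge c\log R$. Put
$$
T_k=2^{-k}T,\qquad t_k=T-T_k,\qquad I_k=[t_{k-1},t_k],\qquad\chi_k(t)=\chi\Big(\frac{t-t_{k-1}}{T_k}\Big).
$$
With $a=M/5$, consider the leaders
$$
y^{[k]}=a(\chi_1+\dots+\chi_k),\qquad1\le k\le S+1.
$$
They are admissible, since $|\ddot y^{[k]}|\le MR/T^2=W/T$. Let $E_k=a^pT_k^{1-qp}$. Then $E_{k+1}=2^{qp-1}E_k\ge2E_k$.

A planner who knows $k$ lets vehicle $n$ carry out the last $n$ maneuvers in advance, during the slow interval $I_1$:
$$
z_n=a\Big(n\chi_1+\sum_{i=1}^{k-n}\chi_i\Big)\quad(n\le k),\qquad z_n=a(2k-n)_+\chi_1\quad(n\ge k).
$$
Here $|z_n-z_{n-1}|\le a<M/4$, so this is a plan for $y^{[k]}$. On $I_1$ at most $2k$ of the $z_n$ vary, each by at most $ka$. On $I_i$ with $2\le i\le k$, at most $k-i+1$ of them vary, each by $a$. Hence, for every $N$,
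$$
\sum_nJ(z_n)\le\|\chi^{(q)}\|_{L^p}^p\Big(2k^{p+1}E_1+\sum_{i=2}^k(k-i+1)E_i\Big)\le c'E_k.\tag{24}
$$

Now let $(y_n)$ be the response of the given strategy to $y^{[S+1]}$. Put $n_*=\min\{N,\lfloor S/10\rfloor\}$ and $\bar y=n_*^{-1}\sum_{n=1}^{n_*}y_n$. The corridor forces
$$
\bar y(t_S)\ge Sa-n_*M\ge Sa/2.
$$
Define $\varepsilon\in[0,\infty]$ by
$$
\varepsilon^p=\max_{1\le k\le S}\ \frac1{E_k}\int_{I_k}|\bar y^{(q)}|^p.
$$
Hölder's inequality gives $\int_{I_k}|\bar y^{(q)}|\le\varepsilon aT_k^{1-q}$ for $k\le S$. Integrating from $0$ and summing geometric series, we find successively
$$
|\bar y^{(\nu)}|\le2^{q-\nu}\varepsilon aT_k^{-\nu}\quad\text{on }I_k,\qquad\nu=q-1,\dots,1.
$$
Thus $\bar y(t_S)\le2^{q-1}\varepsilon aS$, and so $\varepsilon\ge2^{-q}$.

Let $k\le S$ attain the maximum in the definition of $\varepsilon$. The leaders $y^{[k+1]}$ and $y^{[S+1]}$ agree up to time $t_k+T_{k+1}$, and $T_{k+1}\ge T_{S+1}\ge T/\sqrt R$. So the responses to these two leaders agree on $I_k$. By convexity, the response to $y^{[k+1]}$ costs at least
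$$
n_*\int_{I_k}|\bar y^{(q)}|^p\ge n_*2^{-qp}E_k.
$$
By (24), the planner pays at most $c'2^{qp-1}E_k$ for this leader. Hence $\mathrm{CR}_{p,q}\ge cn_*$, which proves the claim. $\blacksquare$

**Scenario 2: one slow, small maneuver.** The first gap could absorb this maneuver completely, but a controller with a linear gain passes it on to many vehicles.

*Proof of Theorem 3.4 (ii) and (iii).* Let $y_0(t)=\varepsilon\chi(t/T)$ with small $\varepsilon\in(0,M/4)$. Then $z_1=\dots=z_N=0$ is a plan, with total cost $\varepsilon^pT^{1-qp}\|\chi^{(q)}\|_{L^p}^p$. Under the hypothesis of (iii),
$$
|y_n-y_{n-1}|\le c_\chi\varepsilon\Gamma/T\quad\text{on }[0,T].\tag{25}
$$
A linear strategy satisfies (25) with $\Gamma=M/W$. Indeed, the leader with $\varepsilon=WT/c_\chi$ is admissible, its response satisfies $|y_n-y_{n-1}|\le M$, and this response can be scaled down.

By (25), $y_n(T)\ge\varepsilon/2$ for $0\le n\le\min\{N,T/(2c_\chi\Gamma)\}$. Taylor's formula and Hölder's inequality give $|y_n(T)|^p\le T^{qp-1}J(y_n)$. So each of these vehicles costs at least $(\varepsilon/2)^pT^{1-qp}$, and $\mathrm{CR}_{p,q}\ge c\min\{N,T/\Gamma\}$. $\blacksquare$

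**Remark 4.1.** If the leader's term is omitted from both sums in (6), then no causal strategy has a logarithmic ratio. To see this, let $R\ge4c_\chi$ and $T'=T\sqrt{c_\chi/R}$, and consider the admissible leaders $\pm0.9M\chi((t-T/2)/T')$. For one of the two signs, $y_1$ must change by at least $0.4M$ within the time $T'$. This costs at least $c(M/T')^pT^{1-(q-1)p}$. The planner instead shifts at most five followers slowly during $[0,T/2]$, so that the first gap absorbs the whole maneuver, and pays at most $c'M^pT^{1-qp}$. The ratio is then at least $cR^{p/2}$.

## V. Conclusion

For platoons that start at a common speed and must keep a spacing corridor, we have shown that the best competitive ratio against a clairvoyant central planner has the order $\min\{N,\log(WT/M)\}$, when the leader's cost is counted on both sides. Given exact measurements, the vehicle index and an ideal relay, this order is attained without communication. The same controller provides string stability for arbitrary bounded masses and synchronization behind a steady leader. The logarithm is caused by the lack of foresight, since centralized controllers incur it too. Linear controllers and constant time headways lose a factor that grows linearly with the trip duration, until it reaches the order of $N$.

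Three questions remain open. We do not know whether identical controllers, without knowledge of the index, can attain the same order. The effect of measurement noise on the ratio has not been studied. Finally, a design with moderate constants is needed before the method can be used on the road.
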